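# How Many Risk Factors Can Be Hidden at Runtime?

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual risk model is often trained with confounders that it may not use once deployed. Coston, Kennedy and Chouldechova (2020) gave sufficient conditions for learning such a model at the rate of an oracle that sees every potential outcome. We give necessary and sufficient conditions in a nonparametric version of their risk-factor design. The dimensions are fixed, the covariate density is bounded above and below, and positivity holds. The outcome regression, propensity score and target are monotone, and the target uses $k$ of the $d_V$ runtime predictors.

The answer depends on the sign of the dependence between the predictors and the $d_Z$ hidden confounders. Under nonnegative dependence, the oracle rate is attainable exactly when $d_Z\le\max(k,2)$. Under negative dependence, every predictor that the target ignores counts as one more hidden confounder. This happens even for a known covariate density with arbitrarily weak correlation.

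For uniform covariates without sparsity and $d_Z>\max(d_V,2)$, we show that the minimax squared error is $n^{-2/d}e^{-\kappa\sqrt{\log n}}$ up to logarithmic factors, where $d=d_V+d_Z$ and $\kappa$ is explicit. In that model a doubly-robust learner attains $n^{-2/d}$ up to logarithmic factors, so its guarantee can be improved by the stretched-exponential factor and no more.

## 1 Introduction

Risk scores in child welfare, lending and medicine are meant to predict what would happen under a proposed decision. The people who made past decisions often relied on information $Z$ that was recorded but is unavailable to the score, which sees only predictors $V$. Coston, Kennedy and Chouldechova [1] call this **runtime confounding**. They bound the error of a doubly-robust (DR) learner by an oracle error plus a product of two nuisance errors. The learner is oracle efficient when the product is the smaller term. Their analysis leaves open what any method can do when the product is larger.

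We answer this question for the kind of data that motivates their simulations. In those simulations every covariate is a risk factor: increasing it raises the expected outcome and lowers the chance of the baseline decision. The target uses only some of the predictors, and a parameter $\rho$ controls the correlation between $V$ and $Z$. We keep these qualitative features and drop the linear and Gaussian forms. The authors of [1] remark that positive correlation should ease confounding and that negative correlation may worsen it. We show that the sign can change the minimax exponent.

For example, take one hidden confounder, nineteen predictors, and a target that depends on one predictor. For the correlated densities defined in §2, the minimax squared error is of order $n^{-2/3}$ for every $\rho\ge0$. It is $n^{-1/10+o(1)}$ for every $\rho<0$. The oracle error is of order $n^{-2/3}$ in both cases.

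**Contributions:** In the monotone risk-factor model [§2], we (1) give a matching method that adapts to the relevant predictors and to the sign of the dependence without estimating the propensity score [§3.3]; (2) prove that arbitrarily weak negative correlation forces error $n^{-2/d-o(1)}$, even when the target is constant [§4.1]; (3) find the rate beyond the oracle regime up to logarithms, for uniform covariates without sparsity, and compare it with the DR learner [§3.2 & §4.2]; and (4) obtain the exact threshold for oracle efficiency under each sign [§4.3]. Proofs are in the Appendix.

### 1.1 Related work

The DR bound of [1] builds on Kennedy [2]. Under Hölder smoothness, higher-order methods can improve on such product bounds by a power of $n$ [3, 4]. Minimax rates for treatment effects conditional on all confounders are studied in [4, 5, 6]. Hou and Li [6] show that an unknown rough covariate density can slow these rates. Our target conditions on only some confounders, and our lower bounds use known polynomial densities.

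Product bounds are known to be optimal for scalar functionals in structure-agnostic models, which assume only the accuracy of given nuisance estimates [7, 8]. Our lower bounds hold in a fixed function class whose structure the learner may exploit freely.

The closest lower bound is that of Zeng, Balakrishnan, Han and Kennedy [9] for average effects with many discrete categories. It uses moment matching and polynomial approximation, as developed in [10, 11], and we use those tools too. They also find that a homogeneous effect permits faster estimation. Theorem 4.1 needs a further construction, because the target must remain exactly constant while both nuisance functions remain monotone.

We borrow two ideas from multivariate isotonic regression. One is the use of antichains in lower bounds [12]. The other is the max–min block estimator [13, 14], whose adaptation to irrelevant variables was shown by Deng and Zhang [14]. Those papers have no confounding. Causal isotonic regression [15] assumes monotonicity in the exposure rather than in the confounders. We also use nearest-neighbor matching [16] and Lepski's method [17].

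## 2 Problem setting

Let $V\in[0,1]^{d_V}$ and $Z\in[0,1]^{d_Z}$, with $d_V,d_Z\ge1$. Write $X=(V,Z)$ and $d=d_V+d_Z$. Let $A=1$ indicate the decision of interest, and let $Y\in\{0,1\}$ be the potential outcome under that decision. We observe $n$ independent copies of $(X,A,AY)$ and assume $Y\perp A\mid X$. Outcomes under the other decision are not used by our methods and may be set to zero in our lower bounds. Define
$$\mu(x)=\mathbb E[Y\mid X=x],\qquad \pi(x)=\mathbb P(A=1\mid X=x),\qquad \nu(v)=\int\mu(v,z)f(z\mid v)\,dz,$$
where $f$ is the density of $X$. The prediction target is $\nu$. Throughout, "increasing" means coordinatewise nondecreasing.

**Definition 2.1.** Fix $\Lambda>1$, $\epsilon\in(0,1/2)$ and $1\le k\le d_V$. The **risk-factor model** $\mathcal P$ consists of the laws satisfying three conditions.

**Condition 2.1.1 (Bounds).** $\Lambda^{-1}\le f\le\Lambda$ and $\epsilon\le\pi\le1-\epsilon$.

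**Condition 2.1.2 (Risk factors).** $\mu$ is increasing and $\pi$ is decreasing.

**Condition 2.1.3 (Target).** $\nu$ is increasing and depends only on $v_S$, for some unknown set $S$ of size $k$.

**Definition 2.2.** The model $\mathcal P_+$ contains the laws in $\mathcal P$ for which $v\mapsto\int\varphi(z)f(z\mid v)\,dz$ is increasing for every bounded increasing $\varphi$. The model $\mathcal P_-$ requires this map to be decreasing. For $|\rho|<1$, the model $\mathcal P_\rho$ fixes the density to be
$$f_\rho(v,z)=1+\rho\,(2\bar v-1)(2z_1-1),\qquad \bar v=\frac1{d_V}\sum_jv_j,$$
with $\Lambda$ large enough to allow it.

Under $f_\rho$, both $V$ and $Z$ are marginally uniform. The dependence is of type $\mathcal P_+$ when $\rho\ge0$ and of type $\mathcal P_-$ when $\rho\le0$.

**Risks.** For a model $\mathcal Q$, let
$$\mathcal R_n(\mathcal Q)=\inf_{\hat\nu}\sup_{P\in\mathcal Q}\mathbb E\int(\hat\nu-\nu)^2\,dv .$$
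Let $\mathcal R_n^*(\mathcal Q)$ be the same quantity for an oracle that observes $(X,A,Y)$. Oracle efficiency is possible if $\mathcal R_n\lesssim\mathcal R_n^*$.

**Miscellaneous notation.** Constants in $\lesssim$ and $\asymp$ depend only on the fixed model parameters, and $n$ is assumed large. We write $\mathbf 1$ for the all-ones vector, $[v,v']$ for a box, and
$$\beta(k,h)=\frac{2}{k+\max(k,h,2)} .$$

## 3 Prediction methods

### 3.1 The benchmark: an oracle

**Proposition 3.1.** In each of $\mathcal P,\mathcal P_+,\mathcal P_-,\mathcal P_\rho$, we have $\mathcal R_n^*\asymp n^{-\beta(k,0)}$.

This is the familiar isotonic rate: $n^{-2/3}$ for $k=1$ and $n^{-1/k}$ for $k\ge2$ [12, 14]. The Appendix includes a proof for our setting.

### 3.2 The doubly-robust approach

The DR learner of [1] fits $\hat\mu$ and $\hat\pi$ on separate folds. On a third fold it regresses $A(Y-\hat\mu)/\hat\pi+\hat\mu$ on $V$.

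**Proposition 3.2.** In $\mathcal P_0$ with $k=d_V$, there are first- and second-stage regression methods for which the DR learner has risk $\lesssim(\log n)^4\,n^{-\beta(d_V,d_Z)}$.

When $d_Z>\max(d_V,2)$, this is $n^{-2/d}$ up to logarithms, the product of two $d$-dimensional isotonic rates. It does not follow by multiplying those rates, because the remainder in [1] multiplies errors conditional on $V$. The proof bounds these conditional errors.

### 3.3 Our proposal: bracketed matching

Matching cases near $v$ to riskier cases gives an upper bracket for $\nu(v)$. Matching them to safer cases gives a lower bracket. Both are valid, up to noise, even when we guess the relevant predictors incorrectly. We can therefore combine all guesses.

**Algorithm 1 (Bracketed matching at an interior point $v$).** A candidate $\alpha$ consists of a nonempty set $I\subseteq\{1,\dots,d_V\}$, a width $a\in\{1,\frac12,\frac14,\dots\}$, and a mode, *short* or *long*. Put $u_j=a$ for $j\in I$ and $u_j=\min(v_j,1-v_j)/2$ otherwise. Keep the candidates with $N_\alpha:=n\prod_ju_j\ge1$.

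- *Stage 1.* The queries are the records with $V\in[v,v+u]$.
  - In short mode, the donors have $A=1$ and $V\in[v+u,v+2u]$, and matching uses $Z$.
  - In long mode, the donors have $A=1$ and $V\in[v,v+u]+a\mathbf 1_I$, and matching uses $(V_{I^c},Z)$.

  Rescale the $h_\alpha$ matching coordinates to the unit cube. For each query, find the smallest dyadic cube containing it and a donor. Assign it the outcome of the first donor in that cube.
- *Stage 2.* Let $\overline\nu_\alpha$ be the mean assigned outcome. Use $1$ if the donor box leaves the unit cube, and otherwise use $1/2$ if there are no queries or no donors. Define $\underline\nu_\alpha$ by reflecting both boxes through $v$, using $0$ if the donor box leaves the cube.
- *Prediction.* With $e_\alpha=N_\alpha^{-1/\max(h_\alpha,2)}$, return
$$\hat\nu(v)=\max_\alpha\ \min\Big\{\underline\nu_\alpha,\ \min_{\alpha':\,e_{\alpha'}\le e_\alpha}\overline\nu_{\alpha'}\Big\},\tag{1}$$
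or $1/2$ if there are no candidates.

**Theorem 3.1.** Algorithm 1, run on a subsample of Poisson size as in §A.1, has risk
$$\lesssim n^{-\beta(k,d_Z)}\ \text{ on }\mathcal P_+,\qquad\qquad \lesssim n^{-\beta(k,d-k)}\ \text{ on }\mathcal P .$$
Both bounds hold without monotonicity of $\pi$.

The faster rate comes from the following fact.

**Proposition 3.3.** In $\mathcal P_+$, if $v_S=v'_S$ then $\mu(v,\cdot)=\mu(v',\cdot)$ almost everywhere.

Under nonnegative dependence, a predictor that is irrelevant to the target therefore needs no adjustment. Under negative dependence, its direct contribution to risk can cancel against its association with $Z$. The next section shows what this cancellation costs.

## 4 Limits on every method

### 4.1 Negative dependence

**Theorem 4.1.** Fix $\rho\in(-1,0)$. For every integer $m\ge1$ there is a constant $c_m>0$ such that
$$\mathcal R_n(\mathcal P_\rho)\ge c_m\,n^{-2(m+1)/(dm+1)} .$$
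Hence $\mathcal R_n(\mathcal P_\rho)\ge n^{-2/d-o(1)}$. The bound holds even over the laws for which $\nu$ is constant.

The mechanism is visible in the Gaussian design of [1]. The residual $Z_1-\rho V_1$ is independent of $V$. When $\rho<0$ it also increases in both arguments, so it is a risk factor that leaves no trace in the target. Our proof places small perturbations along the level sets of such a residual. An algebraic argument lets them shift $\nu$ by the same amount at every $v$, while each perturbation is invisible to any $m$ records.

### 4.2 How far the doubly-robust rate can be improved

**Theorem 4.2.** Let $k=d_V$ and $d_Z>\max(d_V,2)$. Define
$$L=\operatorname{arccosh}\frac1{1-2\epsilon},\qquad \kappa=\frac4d\sqrt{(d_Z-1)L}.$$
For a constant $C$,
$$n^{-2/d}e^{-\kappa\sqrt{\log n}}\ \lesssim\ \mathcal R_n(\mathcal P_0)\ \lesssim\ (\log n)^C\,n^{-2/d}e^{-\kappa\sqrt{\log n}} .$$

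Thus the guarantee in Proposition 3.2 has the optimal exponent. It can still be improved by more than every power of $\log n$, and the positivity constant determines by how much.

The estimator expands $1/\pi$ in Chebyshev polynomials up to degree of order $\sqrt{\log n}$. It estimates each term at its own resolution, and only where a pilot sample finds that $\pi$ changes quickly. This localization is what matches the factor $d_Z-1$ in the lower bound.

### 4.3 The threshold for oracle efficiency

**Corollary 4.1.** Let $h=d_Z$ for $\mathcal P_+$. Let $h=d_Z+(d_V-k)$ for $\mathcal P_-$ and for each $\mathcal P_\rho$ with $\rho<0$. In each of these models,
$$\mathcal R_n=n^{-\beta(k,h)+o(1)},$$
and oracle efficiency is possible if and only if $h\le\max(k,2)$. Algorithm 1 achieves it whenever it is possible.

For $k\ge2$, the condition is $d_Z\le k$ under nonnegative dependence and $d\le2k$ under negative dependence.

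## 5 Conclusion

In the risk-factor model, the cost of runtime confounding is determined by an effective number of hidden confounders. Under negative dependence, that number includes the runtime predictors that the target ignores. Our results are asymptotic in fixed dimension. Beyond the oracle regime, we identify the stretched-exponential factor for uniform covariates without sparsity, and only the exponent in the other models of Corollary 4.1.

## Appendix A: Proofs and derivations

Write $p=d_V$ and $q=d_Z$, and let $|\cdot|$ denote the volume of a set.

### A.1 Preliminaries

For upper bounds we use the first $\mathrm{Poisson}(n/2)$ records. This number exceeds $n$ with probability at most $e^{-cn}$, so we may treat the data as a Poisson process. Random splitting then gives independent Poisson processes. Constant factors in the intensity do not affect our bounds, and we write $n$ for the intensity.

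If $\varphi:[0,1]^h\to[0,1]$ is increasing, translation and the removal of a boundary strip give
$$\int\varphi((y+b\mathbf 1)\wedge\mathbf 1)\,dy\le\int\varphi+hb,\qquad \int\varphi((y-b\mathbf 1)\vee0)\,dy\ge\int\varphi-hb.\tag{2}$$
In particular, the oscillation of $\varphi$ over the sup-norm ball of radius $b$ around $y$ has integral at most $2hb$.

Let $H:[0,1]^k\to[0,1]$ be increasing. Along each line $v+\mathbb R\mathbf 1$, extend $H$ by $-1$ before the line enters the cube and by $2$ after it leaves. For a given $Q\ge k$, define
$$\Omega_aH(v)=H(v+a\mathbf 1)-H(v-a\mathbf 1),\qquad \Gamma_NH(v)=\inf_{a>0}\big\{\Omega_aH(v)+(Na^k)^{-1/Q}\big\}.$$
Note that $\Omega_aH(v)\ge1$ if either of $v\pm a\mathbf 1$ is outside the cube.

**Lemma A.1.** We have $\int(\Gamma_NH)^2\lesssim N^{-2/(k+Q)}$. Also, the set where $\sup_a\Omega_aH/a>t$ has volume $\lesssim1/t$.

*Proof.* On each line, $H$ is an increasing function $F$ with total increase $3$. The second claim is the weak-type maximal inequality for the measure $dF$, integrated over lines.

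For the first claim put $\sigma=N^{-2/(k+Q)}$. Since $k\le Q$,
$$(Na^k)^{-1/Q}=\sqrt\sigma\,(\sqrt\sigma/a)^{k/Q}\le\sqrt\sigma+\sigma/a .$$
It therefore suffices to show $\int\psi^2\lesssim\sigma$ on each line segment in the cube, where
$$\psi(x)=\inf_{a>0}\{F(x+a)-F(x-a)+\sigma/a\}\in(0,3].$$

Let $I_x$ be the closed interval with center $x$ and radius $2\sigma/\psi(x)$. By the definition of $\psi$, the function $F$ increases by at least $\psi(x)/2$ across $I_x$.

Choose a point $x_1$ at which $\psi$ is at least half its supremum. Discard all $x$ for which $I_x$ meets $I_{x_1}$, and repeat on the remaining points. The chosen intervals are disjoint and have length at least $4\sigma/3$, so the process stops. Disjointness also gives $\sum_i\psi(x_i)\le6$.

A point discarded at step $i$ satisfies $\psi(x)\le2\psi(x_i)$, and hence $|x-x_i|\le6\sigma/\psi(x)$. Therefore
$$\int\psi^2\le\sum_i\int_{\mathbb R}\min\{2\psi(x_i),6\sigma/|t|\}^2dt=48\sigma\sum_i\psi(x_i)\le288\sigma.\qquad\square$$

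**Lemma A.2.** Suppose $\underline\nu_\alpha\le\nu(v)+\xi_\alpha$ and $\overline\nu_\alpha\ge\nu(v)-\xi_\alpha$ for all $\alpha$, where $\xi_\alpha\ge0$. Suppose also that both brackets of one candidate $\alpha_0$ are within $B+\xi_{\alpha_0}$ of $\nu(v)$, where $B\ge0$. Then (1) satisfies
$$|\hat\nu(v)-\nu(v)|\le B+\max\{\xi_\alpha:e_\alpha\le e_{\alpha_0}\}.$$

*Proof.* A term of the outer maximum is at most $\overline\nu_{\alpha_0}$ if $e_\alpha\ge e_{\alpha_0}$, and at most $\underline\nu_\alpha$ otherwise. This gives the upper bound. The term $\alpha=\alpha_0$ gives the lower bound. $\square$

**Lemma A.3.** Let queries and donors be independent Poisson processes on $[0,1]^h$, with intensities $\gtrsim N\ge1$ everywhere. Suppose the query probability density $w$ is bounded by a constant. Suppose a donor at $y$ has an outcome in $[0,1]$ with mean between $\varphi_-(y)$ and $\varphi_+(y)$, where $\varphi_\pm$ are increasing and $[0,1]$-valued. Then the distance from the mean assigned outcome to the interval $[\int\varphi_-w,\int\varphi_+w]$ has root mean square $\lesssim N^{-1/\max(h,2)}$.

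*Proof.* The probability of having no queries or no donors is $\lesssim e^{-cN}$. Let $D(y)$ be the side of the cube used for a query at $y$. If $D(y)=2^{-j}$, the next smaller cube around $y$ contains no donor. Hence
$$\mathbb P(D(y)=2^{-j})\le\exp(-cN2^{-jh}).$$
There are three errors to bound.

First, averaging over queries instead of integrating against $w$ has mean square $\lesssim1/N$.

Second, given the donor locations, the outcome noise has variance at most $\sum_iw_i^2$, where $w_i$ is the $w$-mass assigned to donor $i$. Two points with the same donor use nested cubes. Thus $\sum_iw_i^2\lesssim\int D(y)^hdy$, which has expectation $\lesssim1/N$.

Third, moving from a donor's location to $y$ changes $\varphi_\pm$ by at most its oscillation at radius $D(y)$. By Minkowski's inequality and (2), the integrated change has root mean square
$$\lesssim N^{-1/h}+\sum_{2^{-j}>N^{-1/h}}2^{-j}\exp(-cN2^{-jh}/2)\lesssim N^{-1/h}.\qquad\square$$

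### A.2 Proofs of Proposition 3.3 and Theorem 3.1 (error of bracketed matching)

*Proof of Proposition 3.3.* If $v\le v'$ and $v_S=v'_S$, then
$$0=\nu(v')-\nu(v)=\int\{\mu(v',z)-\mu(v,z)\}f(z\mid v)\,dz+\int\mu(v',z)\{f(z\mid v')-f(z\mid v)\}\,dz .$$
Both terms are nonnegative, so both vanish. Since $f>0$, the claim follows for ordered pairs. For any other pair, compare both points with $v\vee v'$. $\square$

*Proof of Theorem 3.1.* Consider an upper bracket whose boxes lie in the cube. The query and donor boxes overlap only in a null set. Call the coordinates not used for matching *shifted*.

Let $\varphi_0(y),\varphi_-(y),\varphi_+(y)$ be the values of $\mu$ with matching coordinates $y$ and shifted coordinates taken from $v$, $v+u$, $v+2u$ respectively. Lemma A.3 applies with these $\varphi_\pm$ and with $w\le\Lambda^2$.

The mean of $\mu(X)$ among queries equals $\mathbb E[\nu(V)\mid V\in[v,v+u]]$. It lies between $\int\varphi_0w$ and $\int\varphi_-w$. It also lies between $\nu(v)$ and $\nu(v+u)$. Hence
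$$\nu(v)-\xi_\alpha\le\overline\nu_\alpha\le\nu(v+u)+\Lambda^2\int(\varphi_+-\varphi_0)\,dy+\xi_\alpha,\qquad \mathbb E\xi_\alpha^2\lesssim e_\alpha^2.\tag{3}$$
The reflected statement holds for $\underline\nu_\alpha$. The boundary values $1$ and $0$ are always valid brackets.

Now fix $v_{S^c}$ and take $I=S$.

- In long mode, $h=d-k$. The integral in (3) equals $\bar\mu^+(v_S+2a\mathbf 1)-\bar\mu^+(v_S)$, where $\bar\mu^+$ averages $\mu$ over $\prod_{j\notin S}[v_j,v_j+u_j]\times[0,1]^q$.
- In short mode under $\mathcal P_+$, $h=q$. Proposition 3.3 gives the same expression with $\bar\mu^+(v_S)=\int\mu(v,z)\,dz$.

In either case $\bar\mu^+$ is increasing and does not depend on $a$. Define $\bar\mu^-$ from the lower bracket, and put $H=(\nu+\bar\mu^++\bar\mu^-)/3$. Both brackets are within $O(\Omega_{2a}H(v_S))+\xi_\alpha$ of $\nu(v)$, including at the boundary.

For each set $I$ and each mode, the values $e_\alpha$ form a geometric sequence. Thus $\sum_{e_\alpha\le e_{\alpha_0}}e_\alpha\lesssim e_{\alpha_0}$. Apply Lemma A.2 and optimize over $a$. With $Q=\max(k,h,2)$ and $n_v=n\prod_{j\notin S}u_j$, we get
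$$\big\{\mathbb E(\hat\nu(v)-\nu(v))^2\big\}^{1/2}\lesssim\Gamma_{n_v}H(v_S).\tag{4}$$
Rounding $a$ to a dyadic value changes only constants. If $a>1$, or if the rounded candidate has $N_\alpha<1$, the expression defining $\Gamma$ is bounded below by a constant and the bound is trivial.

By Lemma A.1, the squared error integrated over $v_S$ is $\lesssim n_v^{-\beta(k,h)}$. Since $\beta(k,h)\le2/3$, the factor $\prod_{j\notin S}u_j^{-\beta(k,h)}$ is integrable over $v_{S^c}$. $\square$

### A.3 Proof of Proposition 3.1 (error of the oracle)

For the upper bound, use the mean of $Y$ in each query box as a bracket, with $e_\alpha=N_\alpha^{-1/2}$. The preceding proof applies with $H=\nu$ and $Q=\max(k,2)$.

For the lower bound, take $V$ uniform, $\pi=1/2$, and $\mu$ a function of $v_1,\dots,v_k$ alone.

If $k=1$, use $r=\lceil n^{1/3}\rceil$ equal intervals. On interval $i=0,\dots,r-1$, set $\mu=1/4+(i+\theta_i)/(2r)$ with $\theta_i\in\{0,1\}$. Changing one bit gives bounded Kullback–Leibler divergence, so Assouad's lemma gives risk $\gtrsim r^{-2}$.

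If $k\ge2$, use a grid indexed by $\{0,\dots,r-1\}^k$, with $r=\lceil(2n)^{1/k}\rceil$. Set $\mu=0$ where the index sum is below $r-1$ and $\mu=1$ where it is above. Put independent fair bits on the remaining $\gtrsim r^{k-1}$ cells. Each cell is empty with probability at least $1/2$, so the Bayes risk is $\gtrsim1/r$. $\square$

### A.4 Proof of Proposition 3.2 (error of the DR method)

Let $Q=\max(p,q,2)$ and $\bar\pi(v)=\int\pi(v,z)\,dz$.

**First stage.** Consider boxes $B=[v,v+a\mathbf 1]\times[z,z+b\mathbf 1]$ inside the cube, with dyadic $a,b\ge1/n$. Let $N_B$ count the records in $B$ with $A=1$, and let $\bar Y_B$ be their mean outcome. Set
$$\hat\mu(x)=1\wedge\min_{B:N_B\ge1}\big\{\bar Y_B+\sqrt{\log n/N_B}\big\}.$$

Extend $\mu$ by $1$ outside the cube. Apply Hoeffding's inequality, and a Poisson lower-tail bound for the boxes with $n|B|\ge16\log n/\epsilon$. For each $x$, with probability $1-O(1/n)$,
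$$0\le\hat\mu(x)-\mu(x)\le D(x):=1\wedge\inf_{a,b>0}\Big\{\mu(v+a\mathbf 1,z+b\mathbf 1)-\mu(x)+C\sqrt{\tfrac{\log n}{na^pb^q}}\Big\}.$$
For smaller boxes and for boxes leaving the cube, the bound is trivial when $C$ is large.

Fix $v$ and $a$ with $v+a\mathbf 1$ in the cube and $N=na^p\ge1$. Put $b_t=\{C^2\log n/(Nt^2)\}^{1/q}$. Markov's inequality and the argument for (2) give
$$|\{z:D(v,z)>2t\}|\le(\Omega_a\nu(v)+qb_t)/t .$$
Integrating this tail bound,
$$\int D^2dz\lesssim N^{-1}+\Omega_a\nu(v)+\int_{N^{-1/2}}^1b_t\,dt\lesssim\Omega_a\nu(v)+(\log n)^2N^{-1/Q}.$$
For other $a$ the last bound is trivial. Hence $\mathbb E\int(\hat\mu-\mu)^2dz\lesssim(\log n)^2\,\Gamma_n\nu(v)$.

Apply the same method to $1-A$, using all records of a second fold, and clip $\hat\pi$ to $[\epsilon,1]$. This gives the same bound with $1-\bar\pi$ in place of $\nu$.

**Second stage.** As computed in [1], the pseudo-outcome has conditional mean $\nu(v)+r(v)$, where
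$$r(v)=\int(\mu-\hat\mu)(\pi-\hat\pi)/\hat\pi\,dz .$$
Cauchy–Schwarz, independence of the folds, and Lemma A.1 give
$$\mathbb E\int r^2\lesssim(\log n)^4\int\Gamma_n\nu\cdot\Gamma_n(1-\bar\pi)\lesssim(\log n)^4n^{-\beta(p,q)} .$$

Use (1) with $e_a=(na^p)^{-1/2}$. The brackets are the mean pseudo-outcomes over $[v-a\mathbf 1,v]$ and $[v,v+a\mathbf 1]$, clipped to $[0,1]$, with the defaults of Algorithm 1. Pseudo-outcomes are bounded. Every box average of $r$ is at most a constant times its Hardy–Littlewood maximal function $r^*(v)$.

Lemma A.2 therefore gives conditional root mean squared error $\lesssim\Gamma_n\nu(v)+r^*(v)$. Finish with Lemma A.1 and $\int(r^*)^2\lesssim\int r^2$. $\square$

### A.5 Proof of Theorem 4.1 (negative dependence)

We first construct two priors under which a sum of outcome regressions takes two different exact values.

**Lemma A.4.** Let $K=m+1$. Let $\mathcal B\subset(0,1)^{2K}$ be an open box of vectors $(\pi_c,\mu_c)_{c\le K}$ that meets $\{\sum_c\mu_c=s\}$. For every sufficiently small $\Delta>0$, there are laws $\Pi_0,\Pi_1$ on $\mathcal B$ such that:

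- $\sum_c\mu_c=s+\theta\Delta$ almost surely under $\Pi_\theta$;
- every polynomial of degree at most $m$ in $(\pi_c,\pi_c\mu_c)_{c\le K}$ has the same mean under both laws.

*Proof.* Put $y_c=\pi_c\mu_c$. Suppose a polynomial $P(\pi,y)$ of degree at most $m$ vanishes on $\mathcal B\cap\{\sum\mu_c=s\}$. Substitute $y_1=\pi_1(s-\sum_{c\ge2}y_c/\pi_c)$. The resulting rational function vanishes on an open set, so it is identically zero.

As a polynomial in $y_1$ over the field of rational functions in the other variables, $P$ is therefore divisible by
$$P_0=\sum_cy_c\prod_{c'\ne c}\pi_{c'}-s\prod_c\pi_c .$$
The coefficient of $y_1$ in $P_0$ is $\prod_{c\ge2}\pi_c$, and none of its factors divides the remaining part of $P_0$. By Gauss's lemma, $P_0$ divides $P$ in the polynomial ring. Since $\deg P_0=m+1$, we get $P=0$.

Let $\Phi$ be the vector of all nonconstant monomials in $(\pi,y)$ of degree at most $m$. We have shown that the image of $\mathcal B\cap\{\sum\mu_c=s\}$ under $\Phi$ lies in no affine hyperplane. Choose points whose images are the vertices of a full-dimensional simplex, and let $\Pi_0$ be uniform on them.

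Add $\Delta$ to $\mu_1$ at each point. For small $\Delta$, the new points lie in $\mathcal B$ and the new simplex contains the old barycenter. The barycentric coordinates of that point define $\Pi_1$. $\square$

**A risk factor independent of $V$.** Let $W=(V,Z_2,\dots,Z_q)$, and define
$$U=Z_1+|\rho|(2\bar V-1)Z_1(1-Z_1),\qquad R=U+\frac1{8q}\sum_{j\ge2}Z_j .$$
The variable $U$ is the conditional distribution function of $Z_1$ evaluated at $Z_1$. Hence $(W,U)$ is uniform on the cube. It follows that $R$ is independent of $V$, and that given $W$ it has density one on $[1/8,1]$.

The function $R(x)$ is increasing. On the strip $3/8\le R\le3/4$ we have $U\in[1/4,3/4]$. Since $f_\rho\le2$, this gives $z_1\in[1/8,7/8]$. On that strip, therefore,
$$\partial R/\partial w_j\ge c_0:=\min\{|\rho|/(5p),\,1/(8q)\}\quad\text{for all }j.$$

This has the following consequence.

$(*)$ *If $\tau(w)\in(3/8,3/4)$ is $c_0$-Lipschitz in each coordinate, then the indicator of $\{R(x)\ge\tau(w)\}$ is increasing.*

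To see this, let $x\le x'$ with $R(x)\ge\tau(w)$. If $R(x')\ge3/4$ there is nothing to prove. Otherwise the segment from $x$ to $x'$ lies in the strip, so $R(x')-R(x)\ge c_0\|w'-w\|_1\ge\tau(w')-\tau(w)$.

**The perturbations.** Let $1/a$ be a large integer. For $i\in\{0,\dots,1/a\}^{d-1}$, put
$$\chi_i(w)=\prod_j(1-|w_j/a-i_j|)_+ .$$
These functions sum to one. Divide the indices into $J=2^{d-1}$ parity classes, labeled $l=1,\dots,J$. Within a class, the sets $\{\chi_i>0\}$ are disjoint.

Put $r_l=1/2+l/(8J)$ and $b=c_0a<1/(8J)$. Start from
$$\mu^\circ=\frac1J\sum_{l=1}^J\mathbb I\{R\ge r_l\},\qquad \pi^\circ=1-\epsilon-(1-2\epsilon)\mu^\circ .$$

For $i$ in class $l$, call $\{r_l\le R<r_l+b\chi_i(w)\}$ *pocket $i$*. The pockets are disjoint. Cut each into $K=m+1$ slices of equal thickness in $R$. On slice $c$, replace $(\pi^\circ,\mu^\circ)$ by constants $(\pi_{ic},\mu_{ic})$ with
$$\mu_{ic},\ \ \frac{1-\epsilon-\pi_{ic}}{1-2\epsilon}\ \in\ \Big(\frac{l-1+(c-1)/K}{J},\ \frac{l-1+c/K}{J}\Big).$$
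Under hypothesis $\theta$, draw these constants independently across pockets from $\Pi_\theta$ in Lemma A.4, with $s=K(l-\frac12)/J$. There are only $J$ different boxes, so one $\Delta>0$ serves for all of them. It does not depend on $n$.

**Monotonicity.** For $t\in[(l-1)/J,l/J)$, the set $\{\mu>t\}$ has the form
$$\Big\{R\ge r_l+b\sum_{i\text{ in class }l}t_i\chi_i(w)\Big\},\qquad t_i\in[0,1].$$
The threshold is $b/a=c_0$-Lipschitz in each coordinate. By $(*)$, $\mu$ is increasing. The same argument shows that $\pi$ is decreasing.

**The target.** Given $W=w$, pocket $i$ in class $l$ changes the mean of $\mu$ by
$$b\chi_i(w)\Big(\frac1K\sum_c\mu_{ic}-\frac lJ\Big)=b\chi_i(w)\Big(\frac{\theta\Delta}K-\frac1{2J}\Big).$$
Sum over $i$ and use the independence of $R$ and $V$. For every $v$,
$$\nu(v)=\mathbb E\mu^\circ-\frac b{2J}+\frac{\theta b\Delta}K .$$
Thus $\nu$ is a nonrandom constant under each hypothesis.

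**Indistinguishability.** A record in slice $c$ of pocket $i$ has response probabilities $1-\pi_{ic}$, $\pi_{ic}\mu_{ic}$ and $\pi_{ic}-\pi_{ic}\mu_{ic}$. By Lemma A.4, the two mixtures have the same response law given the covariates, unless some pocket contains more than $m$ records.

There are at most $(2/a)^{d-1}$ pockets, each of probability at most $a^d$. The total variation distance is therefore at most
$$(2/a)^{d-1}(na^d)^{m+1}=2^{d-1}n^{m+1}a^{dm+1}.$$
Choose $a\asymp n^{-(m+1)/(dm+1)}$ so that this is at most $1/2$. Le Cam's two-point argument gives risk at least a constant times $(b\Delta/K)^2$. $\square$

### A.6 Proof of Theorem 4.2: lower bound

Let $T_m$ be the Chebyshev polynomial of degree $m$, and put $x(\pi)=(1-2\pi)/(1-2\epsilon)$. This map sends $[\epsilon,1-\epsilon]$ onto $[-1,1]$, and $x(0)=\cosh L$.

**Priors for one cell.** Let $\pi_0,\dots,\pi_m$ be the points of $[\epsilon,1-\epsilon]$ at which $|T_m(x(\pi))|=1$. Lagrange interpolation gives weights $\lambda_j$ such that $P(0)=\sum_j\lambda_jP(\pi_j)$ whenever $\deg P\le m$. Their signs agree with those of $T_m(x(\pi_j))$. Hence
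$$\sum_j\lambda_j=1,\qquad\sum_j|\lambda_j|=\cosh(mL)=:1/\Delta .$$

Under both priors, draw $\pi=\pi_j$ with probability $\Delta|\lambda_j|$. Set $\mu=\mathbb I\{\lambda_j>0\}$ under $\Pi_1$ and $\mu=\mathbb I\{\lambda_j<0\}$ under $\Pi_0$. The two means of $\mu$ differ by $\Delta$.

Because $\mu\in\{0,1\}$, any response pattern of at most $m$ records has probability $P_1(\pi)+\mu P_2(\pi)$, with $\deg P_2\le m$ and $P_2(0)=0$. Its prior means differ by $\Delta\sum_j\lambda_jP_2(\pi_j)=0$.

**Embedding.** Use a grid of side $1/r$, indexed by $(i,j)\in\{0,\dots,r-1\}^{p}\times\{0,\dots,r-1\}^q$. Set $(\pi,\mu)=(1-\epsilon,0)$ where the index sum is below $r-1$, and $(\pi,\mu)=(\epsilon,1)$ where it is above. The remaining cells form an antichain, so any admissible values on them preserve monotonicity.

Draw an independent fair bit $\theta_i$ for each $V$-cell $i$. Fill the $K_i\le r^{q-1}$ antichain cells over it independently from $\Pi_{\theta_i}$. For a constant fraction of the $V$-cells, namely those with index sum at most $(r-1)/2$, we have $K_i\gtrsim r^{q-1}$. Fix such an $i$.

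Choose
$$m=\Big\lceil\tfrac1d\sqrt{(q-1)\log n/L}\Big\rceil,\qquad r=\Big\lceil(4n)^{1/\{d-(q-1)/(m+1)\}}\Big\rceil .$$
The probability that an antichain cell over $i$ contains more than $m$ records is at most $r^{q-1}(nr^{-d})^{m+1}\le1/4$. Outside this event, the data are independent of $\theta_i$. Every test of $\theta_i$ therefore errs with probability at least $3/8$.

On cell $i$, the two prior means of $\nu$ differ by $t_i=K_i\Delta r^{-q}\gtrsim\Delta/r$. By Chebyshev's inequality, $\nu$ is more than $t_i/4$ from its mean with probability at most $4/(K_i\Delta^2)=o(1)$. Apply the testing bound to the test that selects the mean nearest to $\hat\nu(v)$. At each $v$ in the cell, every estimator then has error at least $t_i/4$ with probability at least $1/4$.

The integrated Bayes risk is thus $\gtrsim r^{-2}e^{-2mL}$. Finally,
$$\log r\le\frac{\log n}d+\frac\kappa4\sqrt{\log n}+O(1),\qquad mL\le\frac\kappa4\sqrt{\log n}+L,$$
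which gives the stated bound. $\square$

### A.7 Proof of Theorem 4.2: upper bound

Put
$$\ell=\sqrt{\log n},\qquad\delta=n^{-1/d},\qquad\gamma=\kappa\ell/2-C_0\log\ell,\qquad\eta=\delta e^{-\gamma},$$
where $C_0$ is chosen below. For large $n$ we have $0\le\gamma\le\kappa\ell/2$. Constants in $O(\ell)$ and $O(\ell\log\ell)$ below do not depend on $C_0$.

Let $\bar\pi(v)=\int\pi(v,z)\,dz$ and $H=(\nu+1-\bar\pi)/2$. Call $v$ *$s$-regular* if $\Omega_aH(v)\le s^2a$ for all $a>0$.

**Lemma A.5.** There is a constant $C_1\ge1$ with the following property. For each $s\ge1$ and interior point $v$, there is a $[0,1]$-valued estimator that is within $C_1\ell^3s\eta$ of $\nu(v)$ with probability at least $3/4$ whenever $v$ is $s$-regular.

*Proof.* If $s\ge e^{d\gamma}$, use Algorithm 1. Here (4) holds with the function $\nu$ and $Q=q$. Take $a=\eta/s$. Then $\Omega_a\nu\le3\Omega_aH\le3s\eta$. Also $(na^p)^{-1/q}\le s\eta$, because $na^p(s\eta)^q=e^{-d\gamma}s^{q-p}\ge1$. Markov's inequality finishes this case.

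Now let $s<e^{d\gamma}$. Define
$$M=\lceil(d\gamma+\ell)/L\rceil,\qquad\tau=e^{-ML},\qquad a_m=\eta e^{mL}/s,\qquad B_m=[v,v+a_m\mathbf 1].$$
Let $b_m$ be the power of two in $[s\eta e^{mL},2s\eta e^{mL})$, and let $\mathcal C_m$ be the grid of side $b_m$ on $[0,1]^q$. These grids are nested. For $0\le m\le M$, both $a_m$ and $b_m$ equal $\delta e^{O(\ell)}$, and
$$s^2a_m\le b_m,\qquad na_m^pb_m^q\ge e^{d(mL-\gamma)},\qquad na_0^pb_M^q\ge e^{qML-d\gamma}\ge e^\ell.\tag{5}$$
Regularity gives $\Omega_{2a_M}H(v)<1$, so $v\pm2a_M\mathbf 1$ lie in the cube. If they do not, the estimator may return any value.

Let $g=\pi(1-\mu)$, so that $1-\nu(v)=\int g/\pi\,dz$. The function $g$ is decreasing, and its increments are bounded by the sum of those of $\pi$ and $\mu$. By (2), for $\varphi\in\{\mu,\pi,g\}$ and $a\le2a_M$,
$$\int\operatorname{osc}\{\varphi(v',z'):\|v'-v\|_\infty\le a,\ \|z'-z\|_\infty\le b\}\,dz\le2s^2a+2qb.\tag{6}$$

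**Step 1: Locate the changes in $\pi$.** Let $C\in\mathcal C_M$ be a cell that does not touch the boundary. Let $\pi_C^+$ and $\pi_C^-$ be the averages of $\pi$ over
$$[v-a_M\mathbf 1,v]\times(C-b_M\mathbf 1)\quad\text{and}\quad[v+a_M\mathbf 1,v+2a_M\mathbf 1]\times(C+b_M\mathbf 1),$$
respectively. They bracket $\pi$ on $B_0\times C$.

Estimate them by sample means of $A$ on a pilot fold. By (5), each expected count multiplied by $\tau^2$ is at least $e^{(d-2)ML-d\gamma}\ge e^\ell$. There are at most $n$ cells. With probability $1-o(1)$, all these estimates therefore have error at most $\tau/8$. Condition on such a pilot fold.

Let $G$ be the union of the boundary cells and the cells whose estimated difference $\pi_C^+-\pi_C^-$ exceeds $\tau/2$. For $C$ outside $G$, the oscillation of $\pi$ on $B_0\times C$ is at most $\tau$. Interior cells of $G$ have $\pi_C^+-\pi_C^-\ge\tau/4$, so (6) gives
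$$|G|\lesssim b_M/\tau=\delta e^{O(\ell)}.\tag{7}$$

**Step 2: Approximate the target.** The Poisson kernel identity gives
$$\frac1\pi=2\coth L\,\Big\{1+2\sum_{m\ge1}e^{-mL}T_m(x(\pi))\Big\}.$$
Accordingly, write $F(g,\pi)=g/\pi=\sum_{m\ge0}F_m(g,\pi)$, where $F_m=c_mg\,T_m(x(\pi))$ and $|c_m|\lesssim e^{-mL}$. Since $|T_m'|\le m^2$ on $[-1,1]$, the Lipschitz constant of $F_m$ is $\lesssim(m+1)^2e^{-mL}$.

For a box $B$, let $F[B]$ and $F_m[B]$ denote these functions evaluated at the averages of $(g,\pi)$ over $B$. Define
$$\zeta=\sum_{C\in\mathcal C_M}|C|\,F[B_0\times C]+\sum_{m=0}^M\Bigg\{\sum_{\substack{C\in\mathcal C_m\\C\subset G}}|C|\,F_m[B_m\times C]-\sum_{\substack{C\in\mathcal C_M\\C\subset G}}|C|\,F_m[B_0\times C]\Bigg\}.\tag{8}$$

Outside $G$, the value $F[B_0\times C]$ differs from the box average of $1-\mu$ by the within-box covariance of $\pi$ and $\mu$, divided by the average of $\pi$. This difference is at most $\tau/\epsilon$ times the oscillation of $\mu$. By (6), the region outside $G$ contributes error $\lesssim s^2a_0+\tau b_M\lesssim s\eta$.

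Inside $G$, (8) evaluates $F_m$ on the boxes $B_m\times C$, $C\in\mathcal C_m$, for each $m\le M$. By (6), term $m$ contributes error $\lesssim(m+1)^2e^{-mL}b_m$. The remainder $\sum_{m>M}F_m$ is evaluated on $B_0\times C$, $C\in\mathcal C_M$, and contributes $\lesssim M^2e^{-ML}b_M$. Summing,
$$|\zeta-(1-\nu(v))|\lesssim\ell^3s\eta .\tag{9}$$

**Step 3: Estimate the approximation.** Use a fold independent of the pilot.

Estimate $F[B_0\times C]$ by $1-Y$ for a randomly chosen record with $A=1$ in that box, or by zero if there is none. By (5), the bias is at most $\exp(-\epsilon e^\ell)\le\eta$. The estimate of the first sum in (8) has variance at most $b_M^q$, which is at most $\eta^2$ because $q\ge3$.

Now consider $F_m[B]$ for a box with expected count $\lambda$. Factor $T_m(x)=t_m\prod_{j=1}^m(x-x_j)$, where $t_m\le2^m$ and $|x_j|\le1$. If the box contains at least $m+1$ records, select $m+1$ at random, label them $0,\dots,m$, and return
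$$\frac{c_mt_m\,A_0(1-Y_0)\prod_{j=1}^m\{x(A_j)-x_j\}}{\mathbb P\{\mathrm{Poisson}(\lambda)\ge m+1\}} .$$
Otherwise return zero. This is unbiased because $x(\cdot)$ is affine.

The denominator is at least $(\lambda\wedge1)^{m+1}/\{e\,(m+1)!\}$. Since $m=O(\ell)$, the second moment is at most $e^{O(\ell\log\ell)}(\lambda\wedge1)^{-(m+1)}$. For every box in (8), the bounds (5) give
$$(\lambda\wedge1)^{-(m+1)}\le\exp\{d(m+1)(\gamma-mL)_+\}\le\exp\{d(\gamma+L)^2/(4L)\}.$$

Disjoint boxes give independent estimates. By (7), the estimate of each inner sum in (8) therefore has variance at most
$$\delta^{q+1}\exp\{d\gamma^2/(4L)+O(\ell\log\ell)\}.$$
Using $\gamma^2\le\gamma\kappa\ell/2$ and the definition of $\kappa$,
$$\frac{d\gamma^2}{4L}\le\frac{q-1}d\log n-\frac{d\kappa C_0}{8L}\,\ell\log\ell .$$
For large enough $C_0$, each variance is at most $\delta^2e^{-\ell\log\ell}\le\eta^2$.

There are $O(\ell)$ sums, so the resulting estimate $\hat\zeta$ has root mean squared error $\lesssim\ell\eta$ for $\zeta$. Return $1-\hat\zeta$, clipped to $[0,1]$. Equation (9) and Markov's inequality prove the lemma. $\square$

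**Choosing $s$.** Split the data into $\lceil16\log n\rceil$ independent samples of intensity $n'\asymp n/\log n$. From now on, compute $\ell$ and $\eta$ from $n'$.

Let $s$ range over $1,2,4,\dots$, up to the first value with $s\eta\ge1$. For each $s$, take the median of the estimates from Lemma A.5. Let $I_s$ be the interval of radius $C_1\ell^3s\eta$ around it. If $v$ is $s$-regular, Hoeffding's inequality shows that $I_s$ contains $\nu(v)$ with probability at least $1-n^{-2}$. The last interval always contains $\nu(v)$.

Take the smallest $s$ for which $\bigcap_{s'\ge s}I_{s'}$ is nonempty. Return a point of that intersection, clipped to $[0,1]$.

Let $s(v)$ be the first level at which $v$ is regular, or the last level if there is none. Except with probability $O(n^{-2}\log n)$, the error at $v$ is at most $2C_1\ell^3s(v)\eta$. Lemma A.1 gives $|\{v:s(v)>s\}|\lesssim s^{-2}$, so $\int s(v)^2dv\lesssim\log n$. The risk is therefore $\lesssim(\log n)^4\eta^2$.

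Since $\sqrt{\log n}-\sqrt{\log n'}\to0$, this is at most $(\log n)^Cn^{-2/d}e^{-\kappa\sqrt{\log n}}$ for a constant $C$. $\square$

### A.8 Proof of Corollary 4.1

Theorem 3.1 gives all the upper bounds. If $h\le\max(k,2)$, then $\beta(k,h)=\beta(k,0)$. Proposition 3.1 and $\mathcal R_n^*\le\mathcal R_n$ then give $\mathcal R_n\asymp\mathcal R_n^*$.

If $h>\max(k,2)$, then $\beta(k,h)=2/(k+h)<\beta(k,0)$. The matching lower exponent comes from one of the following.

- For $\mathcal P_+$, apply the lower bound of Theorem 4.2 with $k$ predictors, and append $d_V-k$ independent uniform predictors that play no role.
- For $\mathcal P_\rho$ with $\rho<0$, we have $k+h=d$, and Theorem 4.1 applies.
- For $\mathcal P_-$, use the inclusion $\mathcal P_\rho\subset\mathcal P_-$, which holds for $-(1-1/\Lambda)\le\rho<0$.

In each case $\mathcal R_n/\mathcal R_n^*$ grows polynomially, so oracle efficiency is impossible. $\square$
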